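\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\So}{\mathbb{S}^{\circ}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\title{Complete Semialgebraic Barrier Certificates for Scalar\\
Piecewise Polynomial Systems with Uniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general converse theorem for infinite-horizon safety of stochastic
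discrete-time systems uses the unknown exit probability as its barrier function.
It does not say whether a true safety bound has a certificate that can be written
down and checked. This paper answers that question for piecewise polynomial
systems with one real state variable and finitely many modes. The disturbance is
uniform on a cube, and the update on every interval piece must depend on it. For
every semialgebraic safe set, bounded or not, the safety probability exceeds a
threshold if and only if an integral-free barrier-like condition has a
semialgebraic solution. No stability, robustness or bounded-density assumption is
made. For algebraic data, it follows that safety and reach-avoid probabilities
are computable to any precision, and we show that almost-sure safety is
decidable. If the disturbance is also scalar, almost-sure reach-avoid is
decidable and the probability of every $\omega$-regular specification is
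computable. These last results use Baker's theorem to exclude vanishing Lyapunov
exponents for random multipliers. The converse theorem fails with two state
variables, and it fails without noise.
\end{abstract}

\section{Introduction}

A barrier certificate reduces a claim about infinitely many time steps to a few
one-step inequalities. Xue \cite{xue} proved that this reduction loses nothing. A
system $x(l+1)=f(x(l),\theta(l))$ started at $x_0$ stays in $\X$ forever with
probability at least $\epsilon_1$ exactly when some function $v$ satisfies
\begin{equation}\label{xue}
v(x_0)\le 1-\epsilon_1,\qquad v\ge \E_\theta[v(f(\cdot,\theta))]\ \text{on }\X,
\qquad v\ge1\ \text{off }\X,\qquad v\ge0 .
\end{equation}
The function supplied by the proof is the exit probability itself. A verification
tool can only search through functions that have finite descriptions and whose
inequalities it can check. When such a search fails, the converse theorem does
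not tell us whether a larger search would succeed.

Approximating the exit probability does not settle the matter. If $\X$ carries a
stationary distribution, the second inequality in \eqref{xue} is an equality
almost everywhere for that distribution, so there is no slack to absorb an error.
The safety probability can jump under a small change of the coefficients. The
noise may also vanish at some states, as in the examples of \cite{xue}, and
safety then depends on fine local behavior.

This paper resolves the question for one real state variable. We consider
piecewise polynomial dynamics with finitely many modes and a disturbance that is
uniform on $[0,1]^m$. We assume that the update on each interval piece depends on
the disturbance. Safe and target sets are arbitrary semialgebraic sets. The
results are as follows, with algebraic data assumed in items 2--4.
\begin{enumerate}
\item Every strict lower bound on the safety probability, and every strict upper
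bound on the reach-avoid probability, has a semialgebraic certificate whose
validity is a first-order statement over the reals (Theorems \ref{safe} and
\ref{compute}).
\item Both probabilities are computable to any precision (Theorem \ref{compute}).
It is decidable whether the first is one and whether the second is zero (Theorem
\ref{qual}).
\item For $m=1$, it is also decidable whether the first is zero and whether the
second is one (Theorem \ref{qual}). So is the almost-sure exit assumption of
\cite{xue} (Proposition \ref{trans}).
\item For $m=1$, the probability of every $\omega$-regular specification is
computable to any precision (Theorem \ref{omega}).
\end{enumerate}
The algorithms are exhaustive searches, and we prove no complexity bounds.

The proofs rest on a classification of trajectories. Almost every trajectory ends
in a deterministic cycle, or fills out an invariant finite union of intervals, or
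converges to a finite set of points, possibly infinite ones, that attracts it.
Each outcome has an exact local certificate. Finitely many Bellman steps turn
these into a nearly optimal global certificate.

\section*{Related Work}

Stochastic barrier certificates go back to \cite{prajna}, and our starting point
is the converse theory of \cite{xue}. For \emph{lower} bounds on reach-avoid
probabilities, that theory has been extended to compact initial sets
\cite{xueong}. Under uniform absolute continuity of the transitions, it has also
been extended to polynomial certificates and a complete sum-of-squares hierarchy
\cite{xuecont}. Strict bounds of that kind are witnessed in finite time. We treat
the opposite direction, where no finite horizon suffices in general, and our
transitions need not be uniformly absolutely continuous. Complete certificates
are also known for almost-sure reachability \cite{mss} and $\omega$-regular
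properties \cite{agir}, but these existence results do not give a terminating
search on a continuous state space. Polynomial certificates can fail to exist for
almost-sure reachability \cite{kmms}.

The closest computational work is that of Tkachev and Abate \cite{ta}. They
identify absorbing sets as the obstacle to infinite-horizon computation, and
reduce to a finite horizon when a suitable locally excessive function is
available. A related decomposition through a robust invariant set appears in
\cite{wox}. Lemma \ref{improve} follows this idea. Our contribution is that, for
the systems considered here, the local objects always exist, are semialgebraic,
and account for almost every safe trajectory.

For bounded absolutely continuous noise, the finite structure of attractors was
studied in \cite{araujo,zh}, and computability of invariant measures in
\cite{bgr}. Our local analysis adapts classical tools: small powers as Lyapunov
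functions \cite{khas}, the mean logarithmic multiplier, as used for random
logistic maps in \cite{ad}, and Lamperti's comparison of drift with variance
\cite{lamperti}. Termination is decidable for a class of linear loops with
discrete random choice \cite{mg}. Deterministic polynomial maps in several
variables, in contrast, already have undecidable orbit problems \cite{bell,pos}.

Section \ref{pre} defines the systems and the certificates. Section \ref{sv}
proves the converse theorem for safety. Section \ref{ra} treats reach-avoid
specifications and the algorithmic consequences. Section \ref{ex} gives examples
and counterexamples, and Section \ref{con} concludes. Two local lemmas are proved
in the Appendix.

\section{Preliminaries}\label{pre}

We write $1_A$ for the indicator of $A$. The letters $c,C$ denote positive
constants that may change from line to line. Semialgebraic sets and functions may
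have arbitrary real coefficients and need not be closed or continuous. We use the
following standard facts \cite{bpr}. Sets defined by first-order formulas over
$\R$ are semialgebraic. First-order sentences with algebraic coefficients are
decidable, and a satisfiable formula with algebraic coefficients has a computable
algebraic solution. A semialgebraic subset of $\R$ is a finite union of points
and intervals. A semialgebraic function is $C^1$ off a null set. A semialgebraic
set is null exactly when it has empty interior, so ``almost everywhere'' (a.e.)
is a first-order notion.

\subsection{Problem Statement}

The state space is $\St=Q\times\R$, where $Q$ is a finite set of modes. We regard
it as a disjoint union of lines and write $x$ both for a state and for its real
coordinate. It is partitioned into finitely many \emph{cells}, each a point or an
open interval, possibly unbounded. Each cell $I$ has a next mode $q_I$ and a
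polynomial $f_I$. The system is
\begin{equation}\label{sys}
x(l+1)=f(x(l),\theta(l)),\qquad f(x,\theta)=(q_I,f_I(x,\theta))\ \text{ for }x\in I,
\end{equation}
where the $\theta(l)$ are independent and uniform on $\Theta=[0,1]^m$. We write
$\PP_x$ and $\E_x$ for the law and expectation with $x(0)=x$. The following
assumption is in force throughout.

\begin{assumption}\label{noise}
For every open cell $I$, the polynomial $f_I$ depends on $\theta$.
\end{assumption}

This allows $f_I(x,\cdot)$ to be constant at finitely many states $x$.

\begin{definition}[Safety and Reach-avoid Probabilities]
Let $\X_r\subseteq\X\subseteq\St$ be semialgebraic. The safety probability
$P_S(x_0)$ is the probability that the trajectory from $x_0$ never leaves $\X$.
The reach-avoid probability $P_{RA}(x_0)$ is the probability that it enters
$\X_r$ before leaving $\X$.
\end{definition}

Both are described by one value function. For disjoint semialgebraic sets $Y$ and
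$U$, let $\tau$ be the first time at which $x(l)\notin Y$, and put
\begin{equation}\label{value}
V(x)=\PP_x(\tau<\infty,\ x(\tau)\in U),\qquad
Tv(x)=1_U(x)+1_Y(x)\,\E_\theta[v(f(x,\theta))].
\end{equation}
The choice $(Y,U)=(\X,\St\setminus\X)$ gives $V=1-P_S$. The choice
$(Y,U)=(\X\setminus\X_r,\X_r)$ gives $V=P_{RA}$. We call $Y$ \emph{transient} if
$\PP_x(\tau<\infty)=1$ for all $x\in Y$. Assumption 1 of \cite{xue} says that
$\X\setminus\X_r$ is transient. The \emph{data are algebraic} if $x_0$, all
coefficients, and all finite endpoints of the cells and of the given sets are
real algebraic numbers.

We always refine the partition so that three conditions hold: the given sets are
unions of cells; the origin of every line is a cell; and every state at which
$f(x,\cdot)$ is constant is a cell. Let $B$ be the finite set of point cells, and
let $\So=\St\setminus B$. Write $F(A)=f(A\times\Theta)$. If $f(x,\cdot)$ is not
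constant, in particular if $x\in\So$, the next state has an atomless law whose
support is the nondegenerate compact interval $F(x)$. Hence a trajectory that
enters $\So$ almost surely stays there. We call $K\subseteq\So$ \emph{invariant}
if $F(K)\setminus B\subseteq K$, and \emph{closed} if it is closed relative to
$\So$.

We use two consequences of L\'evy's zero--one law \cite{durrett}. Each holds for
almost every trajectory that visits a given set $A$ infinitely often.
\begin{enumerate}
\item[(L1)] If from every state of $A$ the system reaches $A'$ with probability
at least $c$, then the trajectory visits $A'$ infinitely often.
\item[(L2)] If from every state of $A$ the system stays in $A'$ forever with
probability at least $c$, then the trajectory eventually stays in $A'$.
\end{enumerate}

\subsection{Certificates without Integrals}

The expectation of a semialgebraic function need not be semialgebraic. We
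therefore let a certificate carry its own upper bounds for the integrals.

\begin{definition}\label{dom}
Let $g(x,\theta)\ge0$ and $u(x)$ be semialgebraic. We write $g\preceq u$ on $A$
if there are semialgebraic functions $w_j(x,\theta_1,\dots,\theta_j)$,
$1\le j\le m$, with $w_j$ nondecreasing in $\theta_j$, such that for every
$x\in A$
\begin{equation}\label{w}
\begin{cases}
\partial_{\theta_m}w_m\ge g & \text{for a.e. }\theta,\\
\partial_{\theta_j}w_j\ge \Delta w_{j+1} & \text{for a.e. }\theta,\quad 1\le j<m,\\
u(x)\ge\Delta w_1(x).
\end{cases}
\end{equation}
Here $\Delta w_j=w_j|_{\theta_j=1}-w_j|_{\theta_j=0}$.
\end{definition}

For $m=1$ the conditions are $\partial_\theta w\ge g$ and
$u(x)\ge w(x,1)-w(x,0)$.

\begin{lemma}\label{rules}
\begin{enumerate}
\item[(a)] If $g\preceq u$, then $\E_\theta g\le u$. The relation is preserved by
decreasing $g$ a.e., by increasing $u$, by sums, and by multiplication with a
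nonnegative semialgebraic function of $x$. It can be checked separately on the
members of a finite semialgebraic partition of $A$.
\item[(b)] Suppose that on each box of a fixed grid of $\Theta$, the function
$g\ge0$ is a polynomial in $\theta$ with coefficients semialgebraic in $x$. Then
$g\preceq\E_\theta g$.
\item[(c)] If $a(\theta)$ is a nonzero polynomial and $\kappa>0$ is rational with
$\kappa\deg a\le1/2$, then $|a|^{-\kappa}\preceq C$. Values on the null set
$\{a=0\}$ are immaterial.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integral of the derivative of a nondecreasing function is at most its
increment. Apply this $m$ times with Fubini's theorem. For the other claims,
keep, add, multiply or patch the functions $w_j$.

(b) Take iterated primitives.

(c) Write $\theta=(\theta',\theta_m)$ and
$a=a_*(\theta')\prod_{i=1}^d(\theta_m-r_i(\theta'))$ where the leading
coefficient $a_*$ is nonzero. Let $z_1\le\dots\le z_d$ be the projections of the
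complex roots $r_i$ onto $[0,1]$. They are semialgebraic in $\theta'$. If
$d\ge1$, then
\[
|a|^{-\kappa}\le|a_*|^{-\kappa}\sum_i|\theta_m-z_i|^{-1/2}.
\]
Take $w_m=2|a_*|^{-\kappa}\sum_i\operatorname{sgn}(\theta_m-z_i)|\theta_m-z_i|^{1/2}$,
so that $\Delta w_m\le4d|a_*|^{-\kappa}$. If $d=0$, take
$w_m=\theta_m|a_*|^{-\kappa}$. Set $w_m=0$ where $a_*=0$, and apply induction on
$m$ to $a_*$.
\end{proof}

\begin{definition}
A \emph{certificate} for $(Y,U)$ is a semialgebraic function $v:\St\to[0,1]$ with
$v=1$ on $U$ and $v\circ f\preceq v$ on $Y$.
\end{definition}

\begin{lemma}\label{improve}
Every certificate satisfies $v\ge V$, and the minimum of two certificates is a
certificate. For every certificate $b$ and every state $x$,
\begin{equation}\label{gap}
\inf\{v(x): v\text{ a certificate}\}\le V(x)+\E_x\Big[1_{\{\tau=\infty\}}\lim_{l\to\infty}b(x(l))\Big].
\end{equation}
\end{lemma}

\begin{proof}
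By Lemma \ref{rules}(a), $v\ge Tv$. Thus $v\ge T^n0$ for all $n$, and
$T^n0\uparrow V$. The claim about minima also follows from Lemma \ref{rules}(a).

Define $T_dv$ as in \eqref{value}, with the expectation replaced by the upper
Darboux sum over the dyadic cubes of side $2^{-d}$. If $v$ is a certificate, then
$T_dv$ is semialgebraic and $v\circ f\preceq T_dv$ on $Y$, by Lemma
\ref{rules}(b). Hence $\Gamma_dv=\min(v,T_dv)$ is a certificate. Bounded
semialgebraic functions are Riemann integrable, so $T_dv\downarrow Tv$ pointwise.

We claim that $\Gamma_d^nb\downarrow T^nb$ as $d\to\infty$. The sequence
decreases and is bounded below by $T^nb$. For $d\ge d'$ it is at most
$T_d\Gamma_{d'}^{n-1}b$. Let $d\to\infty$ and then $d'\to\infty$, and use
induction on $n$. The infimum in \eqref{gap} is therefore at most
\[
T^nb(x)=\PP_x(\tau<n,\ x(\tau)\in U)+\E_x[1_{\{\tau\ge n\}}b(x(n))].
\]
The bounded supermartingale $b(x(n\wedge\tau))$ converges almost surely. Letting
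$n\to\infty$ gives \eqref{gap}.
\end{proof}

\section{Safety Verification}\label{sv}

By Lemma \ref{improve}, it suffices to find certificates that tend to zero along
the trajectories that stay in $Y$. We first study the system near the endpoints
of the cells, then classify its trajectories, and finally derive the barrier-like
condition.

\subsection{Behavior near the Ends of Cells}

Every open cell $I$ has two \emph{ends}. The coordinate $t=t_e(x)$ at an end $e$
is the distance to the endpoint if that is finite, and $1/|x|$ otherwise. Put
$N_e(\delta)=\{x\in I:t_e(x)<\delta\}$. For a set $\K$ of ends, put
$N_\K(\delta)=\bigcup_{e\in\K}N_e(\delta)$. An end is \emph{focusing} in either
of two cases.
\begin{itemize}
\item Its endpoint $z$ is finite, $f_I(z,\cdot)$ is a constant $z'$, and
$(q_I,z')\in B$. Write $f_I-z'=t^kH(t,\theta)$ and set $\sigma=1$. Let $e^+,e^-$
be the ends to the right and left of $(q_I,z')$.
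\item Its endpoint is infinite and $f_I$ has degree $k\ge1$ in $x$. Write
$f_I=t^{-k}H(t,\theta)$ and set $\sigma=-1$. Let $e^\pm$ be the ends at
$\pm\infty$ in mode $q_I$.
\end{itemize}
In both cases $k=k_e\ge1$ is such that $H$ is a polynomial and $a_e=H(0,\cdot)$
is not identically zero. Fix $\kappa\le1$ that satisfies Lemma \ref{rules}(c) for
all the $a_e$.

A step from a focusing end is \emph{bad} if $|a_e(\theta)|\le\sqrt t$. Then
\begin{equation}\label{bad}
1_{\rm bad}\le t^{\kappa/2}|a_e|^{-\kappa}\preceq Ct^{\kappa/2}.
\end{equation}
For small $t$, a step that is not bad has $H=a_e\,(1+O(\sqrt t))$. It therefore
lands near the end $e'=e^{\operatorname{sgn}a_e(\theta)}$, with coordinate
\begin{equation}\label{step}
t'=t^{k}|a_e(\theta)|^{\sigma}\,(1+O(\sqrt t))\le C\sqrt t .
\end{equation}

At an end that is not focusing, $f_I(x,\cdot)$ converges uniformly as $t\to0$.
The limit is either a nonconstant polynomial or a constant outside $B$. So from
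all states near such an end, the next state lies in a fixed compact subset of
$\So$ with probability at least $1/2$.

The \emph{end chain} is the finite Markov chain that moves from a focusing end
$e$ to $e^\pm$ with probability $\PP(\pm a_e(\theta)>0)$ and stops at the other
ends. Restricting $\theta$ to sets on which $|a_e|\ge c$ in \eqref{step} gives
the following property.
\begin{enumerate}
\item[(P)] Fix $\delta>0$ and a finite path of the end chain that has positive
probability. From all states near enough to its first end, the system follows the
path through the sets $N_e(\delta)$ with probability at least $c$.
\end{enumerate}

A \emph{class} is a closed communicating class $\K$ of focusing ends. Let $\pi$
be its stationary distribution, and fix a \emph{base end} $e_0\in\K$. Finite ends
lead to finite ends and infinite ends to infinite ones, so $\sigma$ is constant
on $\K$. Define
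\begin{equation}\label{lambda}
\lambda=\begin{cases}-\infty,&\text{if }k_e\ge2\text{ for some }e\in\K,\\
\sigma\sum_{e\in\K}\pi_e\,\E_\theta\log|a_e|,&\text{otherwise.}\end{cases}
\end{equation}
The expectations are finite by Lemma \ref{rules}(c).

The class is \emph{neutral} if $\lambda=0$ and all its $a_e$ are constant. It is
then a cycle $e_0,e_1,\dots,e_r=e_0$, and one round maps $t$ to
$t(1+h(t,\vartheta))$ with $\vartheta\in\Theta^r$. The function $h$ is analytic
near $t=0$, uniformly in $\vartheta$. Its Taylor coefficients are polynomials in
$\vartheta$, and $h(0,\cdot)=0$. Put
\[
\mu(t)=\E h,\qquad \nu(t)=\E h^2,\qquad \chi=\lim_{t\downarrow0}\frac{2\mu(t)}{\nu(t)}\in[-\infty,\infty].
\]
The limit exists because $\mu$ and $\nu$ are analytic and $\nu(t)>0$ for small
$t>0$, the law after one round being atomless.

\begin{definition}
A class is \emph{attracting} if $\lambda<0$, or if it is neutral and $\chi<1$.
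\end{definition}

The next two lemmas are proved in the Appendix. Together they cover every class,
including the critical cases $\lambda=0$ and $\chi=1$.

\begin{lemma}\label{attr}
Let $\K$ be attracting and let $\delta_0>0$ be small. There is a semialgebraic
$b:\St\to[0,1]$ such that $b=1$ outside $N_\K(\delta_0)$, $b\circ f\preceq b$ on
$\St$, and $b\to0$ at every end of $\K$.
\end{lemma}

\begin{lemma}\label{rep}
Let $\K$ be a class that is not attracting. There is a compact $Z\subset\So$ that
is reached with probability at least $1/2$ from every state near enough to an end
of $\K$.
\end{lemma}

\subsection{Classification of Trajectories}

For a closed set $K\subseteq\So$, a \emph{component} will mean a connected
component that is not a single point. A component is \emph{anchored} if it has an
endpoint in $B$. There are at most $2|B|$ anchored components.

\begin{lemma}\label{comp}
Let $J$ be a component of $K$ with $F(J)\setminus B\subseteq K$. Either $F(J)$
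lies in one component, called the \emph{successor} of $J$, or $F(J)\setminus B$
is covered by anchored components.
\end{lemma}

\begin{proof}
The interval $J$ lies in one cell and $\Theta$ is connected, so $F(J)$ is a
nondegenerate interval. If it misses $B$, it lies in one component. Otherwise
$F(J)\setminus B$ is a union of nondegenerate intervals, each with an endpoint in
$B$.
\end{proof}

\begin{proposition}\label{types}
From every initial state, almost every trajectory is of one of three types.
\begin{enumerate}
\item[(a)] It ends in a cycle in $B$ all of whose transitions are deterministic.
\item[(b)] Its set $K$ of limit points in $\So$ is a nonempty invariant finite
union of nondegenerate intervals, and it eventually stays in $K$. For every
nonempty open interval $J\subseteq K$, the set $K$ is the smallest closed
invariant set containing $J$.
\item[(c)] There is an attracting class $\K$ such that, for every $\delta>0$, it
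eventually stays in $N_\K(\delta)$ and visits each $N_e(\delta)$, $e\in\K$,
infinitely often.
\end{enumerate}
\end{proposition}

\begin{proof}
A trajectory that never leaves $B$ almost surely takes only deterministic steps,
so it has type (a). Almost every other trajectory eventually stays in $\So$. Let
$K$ be its set of limit points in $\So$, which is closed.

1) Suppose $K\ne\emptyset$. If $y\in\So$ and an open interval $J$ meets $F(y)$,
then $\PP(f(x,\theta)\in J)\ge c$ for all $x$ near $y$. Apply (L1) to all pairs
of intervals with rational endpoints. Almost surely, every point of $F(K)$ is a
limit point of the trajectory. Thus $K$ is invariant and has a component $J_0$.

The interior of $J_0$ consists of limit points, so the trajectory visits $J_0$
infinitely often. Let $\mathcal A$ be the finite family consisting of $J_0$ and
the anchored components. By Lemma \ref{comp}, after a visit to a member of
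$\mathcal A$, the trajectory runs through the iterated successors of that member
until it next visits $\mathcal A$. This list of successors depends only on the
member. It is finite because the trajectory returns to $J_0$. The trajectory is
therefore eventually confined to finitely many components. Their union is closed,
so it equals $K$.

Finally, let $K'$ be a closed invariant set containing a nonempty open interval
$J\subseteq K$. The trajectory visits $J$ and then stays in $K'$. Hence
$K\subseteq K'$, and the trajectory has type (b).

2) Suppose $K=\emptyset$. Every compact subset of $\So$ is then visited finitely
often, so the trajectory is eventually arbitrarily near the set of ends. Let
$Z\subset\So$ be a compact set containing those given by Lemma \ref{rep} and
those found above for the ends that are not focusing. For $\delta>0$, let
$A_\delta$ be the union of $N_\K(\delta)$ over the attracting classes.

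From any end, the end chain can reach a class or an end that is not focusing. By
(P) and Lemma \ref{rep}, the system reaches $Z\cup A_\delta$ with probability at
least $c$ from all states near enough to an end. By (L1), the trajectory visits
$A_\delta$ infinitely often, for every rational $\delta>0$. There are finitely
many classes, so for one attracting class $\K$ it visits every $N_\K(\delta)$
infinitely often.

The function in Lemma \ref{attr} is a certificate for
$(N_\K(\delta_0),\St\setminus N_\K(\delta_0))$. So from states near enough to the
ends of $\K$, the system stays in $N_\K(\delta_0)$ forever with probability at
least $1/2$. By (L2), the trajectory eventually stays there, for every small
rational $\delta_0$. By (P) and (L1), it visits each $N_e(\delta)$, $e\in\K$,
infinitely often. It has type (c).
\end{proof}

\subsection{The Barrier-like Condition}

\begin{proposition}\label{inf}
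For all disjoint semialgebraic sets $Y,U$ and every state $x$, the value $V(x)$
is the infimum of $v(x)$ over all certificates $v$ for $(Y,U)$.
\end{proposition}

\begin{proof}
The following functions are certificates:
\begin{itemize}
\item the constant $1$, and $1-1_O$ for each deterministic cycle
$O\subseteq B\cap Y$;
\item $1-1_K$ for each semialgebraic $K\subseteq Y$ that is the smallest closed
invariant set containing some open interval with rational endpoints;
\item one function from Lemma \ref{attr} for each attracting class whose cells
lie in $Y$.
\end{itemize}
There are countably many of them. List them, and let $b_j$ be the minimum of the
first $j$.

Consider a trajectory with $\tau=\infty$. Since $Y$ is a union of cells, the
cycle, the set $K$, or the cells of the class given by Proposition \ref{types}
lie in $Y$. Hence, almost surely on $\{\tau=\infty\}$, we have
$\lim_lb_j(x(l))=0$ for all large $j$. Apply \eqref{gap} to $b_j$ and let
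$j\to\infty$ by dominated convergence. The reverse inequality is part of Lemma
\ref{improve}.
\end{proof}

\begin{theorem}\label{safe}
Let system \eqref{sys} satisfy Assumption \ref{noise}, let $\X$ be semialgebraic,
and let $\epsilon_1\in[0,1)$. There is a semialgebraic function $v$ with
\begin{equation}\label{cond}
\begin{cases}
v(x_0)<1-\epsilon_1,\\
v\circ f\preceq v&\text{on }\X,\\
v=1&\text{on }\St\setminus\X,\\
0\le v\le1&\text{on }\St,
\end{cases}
\end{equation}
if and only if $P_S(x_0)>\epsilon_1$. Every such $v$ satisfies \eqref{xue}.
\end{theorem}

\begin{proof}
Take $(Y,U)=(\X,\St\setminus\X)$.

1) For the ``only if'' part, Lemma \ref{improve} gives
$1-P_S(x_0)\le v(x_0)<1-\epsilon_1$.

2) For the ``if'' part, $V(x_0)<1-\epsilon_1$, and Proposition \ref{inf} supplies
$v$.

The last claim follows from Lemma \ref{rules}(a).
\end{proof}

\begin{remark}\label{search}
Fix the number of polynomials, their degrees, and the Boolean formulas that
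describe the graphs of $v,w_1,\dots,w_m$. The existence of coefficients
satisfying \eqref{w} and \eqref{cond} is then a first-order sentence. For
algebraic data and rational $\epsilon_1$, we can try these templates one after
another. The search returns a certificate with algebraic coefficients exactly
when $P_S(x_0)>\epsilon_1$. The same search applies to any pair $(Y,U)$.
\end{remark}

\section{Reach-avoid Verification}\label{ra}

This section first treats quantitative bounds, then the exact values zero and
one, and finally $\omega$-regular specifications.

\subsection{Quantitative Verification}

\begin{theorem}\label{compute}
Let system \eqref{sys} satisfy Assumption \ref{noise}, and let $\X_r\subseteq\X$
be semialgebraic. Then $P_{RA}(x_0)<\epsilon_2$ if and only if some certificate
for $(\X\setminus\X_r,\X_r)$ has $v(x_0)<\epsilon_2$. Moreover, an algorithm
computes $P_S(x_0)$ and $P_{RA}(x_0)$ to any requested precision from algebraic
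data.
\end{theorem}

\begin{proof}
The equivalence is Proposition \ref{inf}. Running the search of Remark
\ref{search} for all rational thresholds gives upper bounds that converge to
$V(x_0)$. Next, $\PP_{x_0}(\tau\le n,\ x(\tau)\in U)$ is the volume of a
semialgebraic subset of $\Theta^n$. It is the supremum of the volumes of the
finite unions of dyadic cubes in that set, and this containment is decidable.
Letting $n$ grow gives lower bounds that converge to $V(x_0)$. Stop when the two
bounds are close enough.
\end{proof}

In particular, both verification problems of \cite{xue} are decidable for these
systems whenever the rational threshold differs from the true probability.

\subsection{Qualitative Verification}

Exact answers require us to decide which classes are attracting. Numerical
evaluation of \eqref{lambda} could run forever if $\lambda=0$. For a scalar
disturbance, this can happen only in the neutral case. We use Baker's theorem
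\cite[Theorem 2.2]{baker}: if $\alpha_i\ne0$ and $\beta_i$ are algebraic and
$\beta_0\ne0$, then $\beta_0+\sum_{i\ge1}\beta_i\log\alpha_i\ne0$, for any
determinations of the logarithms.

\begin{lemma}\label{baker}
Let $m=1$ and let the data be algebraic. Every class with $\lambda=0$ is neutral,
and it is decidable whether a class is attracting.
\end{lemma}

\begin{proof}
We may assume that all $k_e=1$. The transition probabilities of the end chain are
sums of lengths of intervals with algebraic endpoints. So the $\pi_e$ are
positive algebraic numbers. For any complex $z$,
\[
\int_0^1\log|\theta-z|\,d\theta=-1+\operatorname{Re}\big[(1-z)\log(1-z)+z\log(-z)\big],
\]
with principal logarithms and $0\log0=0$. Factor each $a_e$, and write real parts
as averages of conjugates. This gives
\[
\sigma\lambda=-\sum_{e\in\K}\pi_e\deg a_e+\sum_i\beta_i\log\alpha_i
\]
with explicit algebraic $\alpha_i\neq0$ and $\beta_i$. If some $a_e$ is
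nonconstant, the first sum is nonzero. Then $\lambda\ne0$ by Baker's theorem, and
numerical evaluation finds its sign.

If all $a_e$ are constant, compare the algebraic number $\prod_e|a_e|$ with $1$.
In the neutral case, compute Taylor coefficients of $\nu$ until the first nonzero
one appears. The coefficients of $\mu$ up to that order determine $\chi$.
\end{proof}

\begin{proposition}\label{trans}
For $m=1$ and algebraic data, it is decidable whether a semialgebraic set $Y$ is
transient.
\end{proposition}

\begin{proof}
By Proposition \ref{types} and Lemma \ref{attr}, $Y$ is transient exactly when it
contains none of the following: a deterministic cycle, all the cells of an
attracting class, or a nonempty closed invariant set. The first two can be
tested, so suppose that they are absent. If $Y$ is not transient, a search finds
a certificate for $(Y,\St\setminus Y)$ that is less than $1$ somewhere. It
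remains to give a checkable witness for transience, to be searched for in
parallel.

A witness consists of positive integers $n$ and $n_e$, one $n_e$ for each end. On
the cell with ends $e$ and $\bar e$, put
$\rho=\min(t_e^{n_e},t_{\bar e}^{n_{\bar e}})$. Let $G_n$ be the set of
$x\in Y\cap\So$ from which, with positive probability and within $n$ steps, the
system visits some $y\in\So$ with $y\notin Y$ or $\rho(y)>\rho(x)$. We require
$G_n=Y\cap\So$, which is a first-order condition. The function $\rho$ is
continuous and positive and tends to zero at every end. It thus attains a maximum
on any nonempty closed set. A witness therefore excludes nonempty closed
invariant subsets of $Y$.

Now suppose that $Y$ is transient. For any choice of the $n_e$, the sets $G_n$
increase to $Y\cap\So$. They are open, because almost every path from $\So$
avoids $B$ and $f$ is continuous on $\So\times\Theta$. By compactness, it
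suffices to choose the $n_e$ so that each end of a cell in $Y$ has a neighborhood
inside some $G_n$.

Call an end a \emph{goal} if it is not focusing, or belongs to a cell outside
$Y$, or is the base end of a class whose cells lie in $Y$. Set $n_e=1$ at goals.
Every other end $e$ has a shortest path to a goal in the end chain. If $e'$ is
the next end on that path, choose $n_e>k_en_{e'}$. By \eqref{step}, with positive
probability $\rho$ moves from $t^{n_e}$ to at least $ct^{k_en_{e'}}$. So $G_1$
contains a neighborhood of $e$ if its cell lies in $Y$. The same holds at ends
that are not focusing, from which the system can jump into a compact set.

Finally, consider the base end of a class whose cells lie in $Y$. This class is
not attracting. If it is neutral, then $\chi\ge1$ gives $\mu(t)>0$ for small $t$,
so one round increases $t$ with positive probability. Otherwise, consider the sum
of $\sigma\log|a_e|$ over an excursion of the end chain from $e_0$. Its mean is
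$\lambda/\pi_{e_0}\ge0$. It is not almost surely zero, because either $\lambda>0$
or some $a_e$ is nonconstant. Hence there are a fixed closed path and a set of
disturbances of positive measure on which this sum, and all the $|a_e|$, are at
least $c$. By \eqref{step}, these disturbances increase every small $t$.
\end{proof}

\begin{lemma}\label{interval}
If $x\in Y\cap\So$ and $\PP_x(\tau=\infty)>0$, there is a nonempty open interval
$J\subseteq F(x)\setminus B$, with rational endpoints, on which
$\PP_y(\tau=\infty)\ge c$.
\end{lemma}

\begin{proof}
Proposition \ref{inf} gives a certificate for $(Y,\St\setminus Y)$ with
$v(x)<1-c$. The next state lies in the semialgebraic set $\{v<1-c\}$ with
positive probability. Its law is atomless, so this set contains a subinterval of
$F(x)$.
\end{proof}

\begin{theorem}\label{qual}
For system \eqref{sys} with Assumption \ref{noise} and algebraic data, it is
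decidable whether $P_S(x_0)=1$ and whether $P_{RA}(x_0)=0$. If $m=1$, it is also
decidable whether $P_S(x_0)=0$ and whether $P_{RA}(x_0)=1$.
\end{theorem}

\begin{proof}
We must decide whether $V(x_0)=0$ and, for $m=1$, whether $V(x_0)=1$. Follow the
trajectory while its steps are deterministic. If it leaves $Y$ or repeats a
state, we know $V(x_0)$. Otherwise we may assume that $x_0\in Y$ and that
$f(x_0,\cdot)$ is not constant. Theorem \ref{compute} detects $V(x_0)>0$ and
$V(x_0)<1$. It remains to give checkable witnesses for the two equalities.

Call a finite union of intervals $W\subseteq\So$ \emph{admissible} if it contains
$F(x_0)\setminus B$ and $F(W\cap Y)\setminus B$. Then almost surely $x(l)\in W$
for $1\le l\le\tau$. An admissible $W$ disjoint from $U$ proves $V(x_0)=0$. An
admissible $W\subseteq Y\cup U$ with $W\cap Y$ transient proves $V(x_0)=1$. For
sets with algebraic endpoints, both properties can be checked, the second by
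Proposition \ref{trans}. We show that such witnesses exist.

Let $K$ be the set of $y\in\So$ each of whose neighborhoods is visited with
positive probability at a time $1\le l\le\tau$. It is closed and contains
$F(x_0)\setminus B$ and $F(K\cap Y)\setminus B$. Start a \emph{chain} at each
component that is anchored or meets $F(x_0)$. There are finitely many such
components. Follow successors, and stop at a component that lies outside $Y$, has
no successor, or has already occurred. If all chains are finite, their union is
closed and, by Lemma \ref{comp}, admissible. It then equals $K$, because every
closed admissible set contains $K$.

1) Suppose $V(x_0)=1$. An infinite chain would keep the system in $Y$ forever
with positive probability, so all chains are finite. Thus $K$ is the smallest
closed admissible set. Once the number of intervals is bounded, this is a
first-order definition of $K$, so its endpoints are algebraic. We have
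$K\subseteq Y\cup U$, since otherwise the system could exit outside $U$. If
$K\cap Y$ were not transient, Lemma \ref{interval} would give an open interval in
$K$ from which the system stays in $Y$ with probability at least $c$. This
contradicts $V(x_0)=1$. So $K$ is a witness.

2) Suppose $V(x_0)=0$. Then $K\cap U=\emptyset$, and we only have to deal with
infinite chains $J_0,J_1,\dots$. The members of such a chain are disjoint and lie
in $Y$. Only finitely many meet a given compact subset of $\So$. Otherwise
infinitely many successors would contain intervals $F(y)$ of length at least $c$
inside one bounded set. So there are ends $e_l$ such that, for every $\delta>0$,
we have $J_l\subseteq N_{e_l}(\delta)$ for all large $l$.

Fix $\delta$ so small that the sets $N_e(\delta)$ are disjoint. Each set
$\{x:F(x)\subseteq N_{e'}(\delta)\}$ is semialgebraic, so it contains or misses a
neighborhood of any given end. Hence $e_l$ determines $e_{l+1}$ for large $l$,
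and the sequence of ends is eventually periodic. Let $r$ be its period and $e$ an
end in the periodic part.

Consider the states from which every disturbance sequence follows the cells of
this period for $r$ steps, starting and finishing in the cell of $e$. They form a
semialgebraic set with points arbitrarily near $e$, so this set contains a
neighborhood of $e$. On that neighborhood, let $g(t)$ be the largest value of
$t_e$ attainable after $r$ steps. Since $g$ is semialgebraic, either $g(t)<t$ for
all small $t$ or $g(t)\ge t$ for all small $t$. The second case would give a
trajectory through the $J_l$ that does not approach $e$ at its returns, which is
impossible.

So for small $\delta'$, the set $N_e(\delta')$ and its first $r-1$ images under
$F$ form an invariant finite union of intervals in $Y$. Cut the chain at a member
contained in $N_e(\delta')$, and replace the rest by this union. Doing so for
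each infinite chain yields an admissible set disjoint from $U$. The requirements
are first-order, so there is also such a set with algebraic endpoints.
\end{proof}

\subsection{$\omega$-regular Specifications}

Label the states by a finite semialgebraic partition. An $\omega$-regular
specification is a set of label sequences accepted by a deterministic Muller
automaton. This includes every formula of linear temporal logic \cite{thomas}.

\begin{theorem}\label{omega}
For system \eqref{sys} with Assumption \ref{noise}, algebraic data and $m=1$, an
algorithm computes the probability of any $\omega$-regular specification to any
requested precision.
\end{theorem}

\begin{proof}
The product with the automaton is again a system of the form \eqref{sys}
satisfying Assumption \ref{noise}. Acceptance depends only on the set of modes
visited infinitely often. Write $\Diamond\Box A$ for the event that the
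trajectory eventually stays in $A$. By inclusion--exclusion, it suffices to
compute $\PP_{x_0}(\Diamond\Box M)$ for each union $M$ of modes.

Let $Y_1,Y_2,\dots$ be a computable list of semialgebraic sets with algebraic
endpoints. The event ``$x(l)\in Y_j$ for all $l\ge n$'' is a safety event once a
counter up to $n$ is added to the modes. The same holds for finite intersections
over $j$. By Theorem \ref{compute} and inclusion--exclusion, we can compute lower
bounds converging to $\PP_{x_0}(\bigcup_j\Diamond\Box Y_j)$. In particular, this
applies to $\PP_{x_0}(\Diamond\Box M)$.

For the complement, use Proposition \ref{trans} to list all such sets $Y_j$ for
which $Y_j\cap M$ is transient. Each event $\Diamond\Box Y_j$ is almost surely
disjoint from $\Diamond\Box M$. It remains to show that almost every trajectory
outside $\Diamond\Box M$ lies in some $\Diamond\Box Y_j$. We use Proposition
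\ref{types}.

For type (a), take the cycle, which is not contained in $M$. For type (c), take
$N_\K(\delta)$ with $\delta$ small and rational. Some end of $\K$ lies outside
$M$, so (P) shows that $N_\K(\delta)\cap M$ is transient.

For type (b), take the limit set $K$. Its minimality gives a first-order
definition, so its endpoints are algebraic. If $K\cap M$ were not transient,
Lemma \ref{interval} would give a rational interval $J\subseteq K$ from which the
system stays in $M$ with probability at least $c$. The trajectory visits $J$
infinitely often. By (L2), it would almost surely lie in $\Diamond\Box M$.

We thus have convergent lower bounds for both $\Diamond\Box M$ and its
complement.
\end{proof}

\section{Examples}\label{ex}

In all examples there is one mode and $\theta$ is uniform on $[0,1]$.

\begin{example}[The System of \cite{xue}]
Let $x(l+1)=(2\theta(l)-3/2)\,x(l)$, $\X=[-1,1]$ and $x_0=-0.8$. The two ends at
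$0$ form an attracting class. Let $b=\min(1,|x|^5)$. The function $b\circ f$ is
piecewise polynomial in $\theta$ with semialgebraic breakpoints, so its primitive
is semialgebraic. Since $\E|2\theta-3/2|^5=365/384<1$, both $b$ and $Tb$ are
certificates. For $2/3\le|x|\le1$,
\[
Tb(x)=\frac34-\frac5{12|x|}+\frac{|x|^5}{768}.
\]
Thus $Tb(x_0)<0.23$ and $P_S(x_0)>0.77$. The largest bound certified in
\cite{xue} is $0.75$, with a polynomial of degree $18$.
\end{example}

\begin{example}[An Unbounded Safe Set]
Let $x(l+1)=4\theta(l)x(l)$ and $\X=[1,\infty)$. The end at $+\infty$ has
$\lambda=1-\log4<0$. Take $v=x^{-1/2}$ on $\X$, $v=1$ elsewhere, and
$w=\sqrt{\theta/x}$. Then $\partial_\theta w=(4\theta x)^{-1/2}\ge v(f(x,\theta))$
and $\Delta w=v$ on $\X$. Hence $P_S(x)\ge1-x^{-1/2}$.
\end{example}

\begin{example}[A Neutral Class]
Let $x(l+1)=x(l)+(2\theta(l)-1)x(l)^2+\gamma x(l)^3$ with $\gamma\ge0$, and let
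$\X=[0,1/4]$. The end to the right of $0$ is neutral, with $\mu=\gamma t^2$,
$\nu=t^2/3+\gamma^2t^4$ and $\chi=6\gamma$. There is no nonempty invariant subset
of $(0,1/4)$, because $f(x,1)\ge x+x^2$. For $\gamma<1/6$, Lemma \ref{attr} gives
$P_S(x)\to1$ as $x\downarrow0$. For $\gamma\ge1/6$, Proposition \ref{types} gives
$P_S(x)=0$ for every $x>0$. The linearization at $0$ is the same in both cases.
\end{example}

\begin{example}[Failure without Noise and in the Plane]
In each of the following systems $P_S(x_0)=1$, yet \eqref{xue} has no
semialgebraic solution for any $\epsilon_1>0$. We use that every solution
satisfies $v\ge1-P_S$.

1) Let $f(x)=4x(1-x)$, $\X=[0,1]\setminus\{3/4\}$ and $x_0=1/3$. The state $x(l)$
has denominator $3^{2^l}$, so the orbit is infinite and safe. The iterated
preimages of $3/4$ are dense in $[0,1]$, because $f$ is conjugate to the tent
map. So the semialgebraic set $\{v<1\}$ is finite. For some $l$ we obtain
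$v(x_0)\ge v(x(l))\ge1$.

2) Let $x(l+1)=\theta(l)Rx(l)$ in $\R^2$, where $R$ is the rotation by
$\alpha=\arccos(3/5)$, an irrational multiple of $\pi$. The noise vanishes only
at the origin. Let $\X$ be the closed unit disc without the segment
$(0,1]\times\{0\}$, and let $x_0=(3/5,4/5)$. The angles $(l+1)\alpha$ are never
multiples of $2\pi$, so $P_S(x_0)=1$. On the dense family of rays with angles
$-j\alpha$, $j\ge0$, we have $P_S=0$. So $\{v<1\}$ has empty interior and lies in
an algebraic curve. That curve meets all but finitely many lines through the
origin in finite sets. For some $l\ge1$ we therefore have $v(x(l))\ge1$ almost
surely, and $v(x_0)\ge\E\,v(x(l))\ge1$.
\end{example}

\section{Conclusion}\label{con}

For scalar piecewise polynomial systems with uniform noise on every interval
piece, each strict lower bound on the safety probability has a finite certificate
that real algebra can check. This makes the converse theorem of \cite{xue}
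effective for that class. For algebraic data it yields algorithms for safety and
reach-avoid verification and, with a scalar disturbance, for $\omega$-regular
verification.

Several questions remain. We have no bound on the size of the certificates, and
we do not decide whether a probability equals a threshold strictly between zero
and one. The restriction $m=1$ enters only through Lemma \ref{baker}. A procedure
that decides the sign of \eqref{lambda} for several disturbance variables would
remove it.

\begin{thebibliography}{99}
\bibitem{xue} B.~Xue. Sufficient and necessary barrier-like conditions for safety
and reach-avoid verification of stochastic discrete-time systems.
arXiv:2408.15572.
\bibitem{prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for
worst-case and stochastic safety verification using barrier certificates.
\emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{xueong} B.~Xue and C.-H.~L. Ong. Converse barrier certificates for
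set-based stochastic reach-avoid verification. arXiv:2608.30318.
\bibitem{xuecont} B.~Xue. Sufficient and necessary continuous barrier-like
conditions for discrete-time stochastic reach-avoid verification.
arXiv:2609.23973.
\bibitem{mss} R.~Majumdar, V.~R. Sathiyanarayana, and S.~Soudjani. Necessary and
sufficient certificates for almost sure reachability. \emph{IEEE Control Syst.
Lett.}, 2024.
\bibitem{agir} A.~Abate, M.~Giacobbe, S.~Ichtchenko, and D.~Roy. Complete
$\omega$-regular supermartingale certificates. arXiv:2605.21134.
\bibitem{kmms} A.~B. Kordabad, R.~Majumdar, H.~J. Motwani, and S.~Soudjani. On
certificates for almost sure reachability in stochastic systems.
arXiv:2507.20194.
\bibitem{ta} I.~Tkachev and A.~Abate. Characterization and computation of
infinite-horizon specifications over Markov processes. \emph{Theoret. Comput.
Sci.}, 515, 2014.
\bibitem{wox} T.~Wu, C.-H.~L. Ong, and B.~Xue. PAC infinite-time safety
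guarantees for stochastic systems with unknown probabilistic distributions.
arXiv:2611.28676.
\bibitem{araujo} V.~Ara\'ujo. Attractors and time averages for random maps.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 17, 2000.
\bibitem{zh} H.~Zmarrou and A.~J. Homburg. Bifurcations of stationary measures of
random diffeomorphisms. \emph{Ergodic Theory Dynam. Systems}, 27, 2007.
\bibitem{bgr} M.~Braverman, A.~Grigo, and C.~Rojas. Noise vs computational
intractability in dynamics. In \emph{ITCS}, 2012.
\bibitem{khas} R.~Khasminskii. \emph{Stochastic Stability of Differential
Equations}. Springer, 2nd edition, 2012.
\bibitem{ad} K.~B. Athreya and J.~Dai. Random logistic maps. I. \emph{J. Theoret.
Probab.}, 13, 2000.
\bibitem{lamperti} J.~Lamperti. Criteria for the recurrence or transience of
stochastic process. I. \emph{J. Math. Anal. Appl.}, 1, 1960.
\bibitem{mg} \'E.~Meyer and J.~Giesl. Deciding termination of simple randomized
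loops. arXiv:2506.18541.
\bibitem{bell} J.~Bell. An undecidable problem in dynamics. arXiv:2610.22123.
\bibitem{pos} Positivity is undecidable for polynomial maps. arXiv:2612.22225.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real
Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{durrett} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge
University Press, 5th edition, 2019.
\bibitem{baker} A.~Baker. \emph{Transcendental Number Theory}. Cambridge
University Press, 1975.
\bibitem{thomas} W.~Thomas. Automata on infinite objects. In \emph{Handbook of
Theoretical Computer Science}, volume~B. Elsevier, 1990.
\end{thebibliography}

\section{Appendix}

Both proofs use a rescaling of the coordinates on a class $\K$. Put $\beta_e=1$
if $k_e=1$, and $\beta_e=\beta$ otherwise, where $\beta>0$ is a constant. Let
\[
\bar\lambda=\sum_{e\in\K}\pi_e\big(\log\beta_e+\sigma\E\log|a_e|\big).
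\]
If $\lambda$ is finite, then $\bar\lambda=\lambda$. If $\lambda=-\infty$, choose
$\beta$ so small that $\bar\lambda<0$. The Poisson equation of an irreducible
finite chain is solvable for every function of mean zero. Exponentiating its
solution gives weights $\omega_e>0$ such that
\begin{equation}\label{A}
A_e(\theta)=\beta_e|a_e(\theta)|^\sigma\,\frac{\omega_{e'}}{\omega_e},\qquad
e'=e^{\operatorname{sgn}a_e(\theta)},
\end{equation}
satisfies $\E\log A_e=\bar\lambda$ for every $e\in\K$. By Lemma \ref{rules}(c),
$\E A_e^s<\infty$ for $|s|\le\kappa$.

\begin{proof}[\textbf{Proof of Lemma \ref{attr}}]
Where $b=1$, the relation $b\circ f\preceq b$ is automatic. We check it where
$b<1$.

1) Suppose $\lambda<0$. The derivative of $s\mapsto\E A_e^s$ at zero is
$\bar\lambda<0$. Fix a rational $s\in(0,\kappa/2)$ with $\E A_e^s<1$ for all
$e\in\K$. For $L>0$,
\[
A_e^s\le\min(A_e^s,L)+A_e^{2s}/L\le\min(A_e^s,L)+C|a_e|^{-\kappa}/L .
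\]
Take $L$ large, and bound the first term by an upper step function on a fine
grid. Lemma \ref{rules} gives $A_e^s\preceq\eta$ for a constant $\eta<1$.

Put $b=\min(1,(\omega_et/\delta)^s)$ on $N_e(\delta_0)$ for $e\in\K$, and $b=1$
elsewhere. Here $\delta$ is small. Where $b<1$ we have $t<\delta/\omega_e$. We
may thus assume that $t^{k_e-1}\le\beta_e$ and that a step that is not bad lands
in $N_\K(\delta_0)$. By \eqref{step} and \eqref{bad},
\[
b\circ f\le(1+C\sqrt t)A_e^s\,b+1_{\rm bad}\preceq(1+C\sqrt t)\eta\,b+Ct^{\kappa/2}.
\]
Since $s<\kappa/2$, we have $t^{\kappa/2}\le(\delta/\omega_e)^{\kappa/2}b$. The
right side is therefore at most $b$ when $\delta$ is small.

2) Suppose that the class is neutral and $\chi<1$. There are no bad steps for
small $t$. Choose a rational $s\in(0,1)$ with $\chi<1-s$. Since $h=O(t)$,
\[
\E(1+h)^s=1+\frac{s\nu}{2}\Big(\frac{2\mu}{\nu}-(1-s)+O(t)\Big)\le1-c\nu\le1-t^n
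\]
for some integer $n$ and all small $t$.

We now distribute this inequality over the $r$ steps of the cycle. Put $p_r=1$
and define polynomials $p_{r-1},\dots,p_0$, with $p_j(0)>0$, as follows. If one
step from $e_j$ maps $t$ to $t'$, then $(t'/t)^sp_{j+1}(t')$ is analytic near
$t=0$, uniformly in $\theta$. Its Taylor coefficients are polynomials in
$\theta$, and its value at $t=0$ is a positive constant. Let $G_j(t,\theta)$ be
its Taylor polynomial of degree $n+1$, plus $t^{n+1}$. For small $t$, $G_j$
exceeds the function by a nonnegative amount of order $t^{n+1}$. Put
$p_j=\E_\theta G_j$. Lemma \ref{rules} gives
\[
(t')^sp_{j+1}(t')\preceq t^sp_j(t).
\]
Since $t'=O(t)$, adding the $r$ errors gives
$p_0(t)=\E(1+h)^s+O(t^{n+1})\le1=p_r(t)$ for small $t$.

Take $\delta_0$ so small that all $p_j$ are positive on $[0,\delta_0]$. Put
$b=\min(1,t^sp_j(t)/\delta)$ on $N_{e_j}(\delta_0)$ for $1\le j\le r$, and $b=1$
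elsewhere. For small $\delta$, the estimates above hold wherever $b<1$, and the
next state lies in $N_\K(\delta_0)$. They give $b\circ f\preceq b$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{rep}}]
Here all $k_e=1$ and $\lambda\ge0$. Put $u=-\log(\omega_et)$ near $e\in\K$. We
group steps into \emph{moves}. A move is bad if it contains a bad step. Let $\xi$
be the change of $u$ during a move that is not bad, and set $\xi=0$ for a bad
move. We first show that there is $\alpha>0$ such that, for small $t$,
\begin{equation}\label{move}
\E\xi\le Ct^\alpha\E\xi^2,\qquad \PP(\text{bad})\le Ct^\alpha\E\xi^2,\qquad |\xi|\le2u/3,
\end{equation}
and that $\E\xi^2$ is bounded below on bounded ranges of $u$.

1) Suppose that some $a_e$ is nonconstant. A move runs up to and including the
first step taken from such an end. Its earlier steps follow a fixed path and are
never bad. By \eqref{step}, $\xi=\zeta+O(\sqrt t)$ on moves that are not bad,
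where $\zeta$ is minus the sum of $\log A_e$ along the move. The law of $\zeta$
does not depend on $t$. It is atomless, has finite variance, and has mean at most
zero. By \eqref{bad}, $\PP(\text{bad})\le Ct^{\kappa/2}$. The Cauchy--Schwarz
inequality gives $\E\xi\le Ct^{\kappa/4}$, while $\E\xi^2\to\E\zeta^2>0$.
Finally, $\sqrt t<|a_e|\le C$ on steps that are not bad, so $|\xi|\le u/2+C$.

2) Suppose that all $a_e$ are constant. The class is a cycle, there are no bad
steps, and we may start near $e_0$. A move is one round. If $\lambda>0$, then
$\xi=-|\K|\lambda+O(t)$, and \eqref{move} is clear. Otherwise the class is
neutral with $\chi\ge1$. Since $2\mu/\nu$ is meromorphic at zero, it is at least
$1-Ct$ for small $t$. With $\xi=-\log(1+h)$ we obtain
\[
\E\xi=-\mu+\nu/2+O(t\nu)\le Ct\nu,\qquad \E\xi^2=\nu\,(1+O(t)).
\]
This proves \eqref{move} and the lower bound in all cases.

3) Let $\varphi(u)$ be either $2u^{1/2}$ or $-2u^{-1/2}$. For large $u$ we have
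$0<\varphi'(u)\le1$ and $\varphi''\le-cu^{-5/2}$ on $[u/3,5u/3]$. The factor
$t^\alpha$ is exponentially small in $u$. Taylor's formula and \eqref{move}
therefore give a number $u_0\ge48$ such that
\begin{equation}\label{drift}
\E\varphi(u+\xi)+\PP(\text{bad})\le\varphi(u)-cu^{-5/2}\,\E\xi^2\qquad\text{for }u\ge u_0 .
\end{equation}
Start with $u\ge u_0$. Stop at the first bad move, or at the first move after
which $u<u_0$. By \eqref{drift}, the sum of $\varphi(u)$ and the indicator that a
bad move has occurred is a supermartingale.

For $\varphi=2u^{1/2}$ this supermartingale is nonnegative. So, almost surely,
$u$ stays bounded and the terms $u^{-5/2}\E\xi^2$ have a finite sum over the
moves made. These terms are bounded below on bounded ranges of $u$, so the
process stops almost surely.

For $\varphi=-2u^{-1/2}$ the supermartingale is bounded, because $u\ge u_0/3$
throughout. Optional stopping bounds the probability of stopping by a bad move by
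$2(u_0/3)^{-1/2}\le1/2$. With probability at least $1/2$, the system thus reaches
the compact set $Z$ of states near the ends of $\K$ with $u_0/3\le u\le u_0$.
\end{proof}

\end{document}
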